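# Census Off the Spine: When Independent Noise Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A census reports counts for overlapping geographies, most of which do not nest. We ask how much accuracy is lost by noising each geographic unit independently, compared with the best of all differentially private mechanisms. We assume that each person affects a bounded number of counts, measure error unit by unit in the worst case over populations, and allow negative outputs.

We prove a de Finetti theorem for this setting. For a fixed number of partitions whose units become pairwise dissimilar, independent noise with publicly drawn parameters loses nothing in the limit. This holds under pure, approximate, Rényi and concentrated privacy alike. If units may be similar but are geometrically compact, noise need only be correlated within clusters of bounded size, up to an arbitrarily small privacy slack. For compact geographies under pure privacy, with all parameters fixed, we obtain a polynomial-time mechanism whose weighted mean squared error is within a factor $1+\gamma$ of the optimum over all mechanisms. Its constants are impractical, and it samples from a fixed finite list of distributions that we obtain non-constructively.

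**Keywords:** Census, differential privacy, redistricting, budget allocation, compactness

## 1 Introduction

The 2020 Census protected its redistricting data with TopDown. This algorithm divides a privacy budget among the levels of a nested *spine* of geographic units, noises each unit independently, and post-processes the results. Cohen, Duchin, Matthews and Suwal [10] studied the consequences for redistricting. They computed the error of a simplified algorithm, ToyDown, as a function of the budget allocation. They also showed how that error grows for districts that cut across the spine.

Their analysis takes the architecture as given. Suppose instead that the Bureau is handed all the geographies it must serve: blocks, precincts, cities, districts and counties. It could give each a share of the budget and noise every unit independently. It could also use noise that is correlated across the whole map, or that depends on the data. Which is best?

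Bounds that are tight up to a constant cannot decide this. For a fixed budget and a fixed number of geographies, an equal split is already within a constant factor of optimal. We answer three questions with no constant-factor loss.

**Budget allocation off the spine.** Call two units *dissimilar* if their intersection is a small fraction of the larger one. Take a fixed number of partitions whose units are mostly dissimilar, with no assumption of nesting or symmetry. We show that independent noise matches every mechanism of bounded error, in the limit of vanishing similarity (Theorems 6 and 7). This holds for every privacy guarantee expressed through $f$-divergences. For population counts under pure privacy, the limiting mean squared errors are exactly those obtained by splitting the budget and adding geometric noise (Corollary 8).

**The role of similar units.** Our measure of similarity is a single *overlap score*. Whenever this score is bounded away from zero, correlated noise beats independent noise by a constant factor under concentrated privacy with a small budget (Proposition 9). So vanishing overlap is necessary, as well as sufficient, for independent noise to be optimal under all guarantees.

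**Compactness.** Real maps do contain similar units, such as precincts and block groups. For geometrically compact units we remove the overlap assumption. Correlation is then needed only within clusters of bounded size, however large the map and however varied the sizes of its units (Theorem 11). Under pure privacy, this leads to an approximation scheme for the optimal mechanism (Theorem 12).

Throughout, the geographies are known in advance and each person affects a bounded number of counts. We do not require non-negative or consistent outputs, and we do not study the maximum error over all units. The results are structural, and their constants are too weak to evaluate the 2020 release.

## 2 Background on optimal private counting

### 2.1 Optimality up to constants or logarithms

For general linear queries under pure privacy, geometric methods determine the optimal squared error up to polylogarithmic factors [5, 15, 22]. Ghazi et al. [13] proved that an equal budget split is optimal up to a constant factor for counts on a binary tree. Bairaktari, Dahl and Larsen [4] and Harrison and Leeman [16] recently proved constant-factor optimality of the tree mechanism for prefix sums. Requiring non-negative outputs carries a further cost [1], which we leave aside.

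### 2.2 Exact optimality

Ghosh, Roughgarden and Sundararajan [14] showed that geometric noise is optimal for one count, under every prior after suitable remapping. Brenner and Nissim [8] showed that this fails for histograms and for two counts. Our results are worst-case and asymptotic, so they do not conflict with that impossibility. Exact optima are also known within the class of linear Gaussian mechanisms, for marginals [24] and for complete trees [17]. We compare against all mechanisms.

### 2.3 Decoupling by conditioning

Our main tool is a *pinning* lemma: conditioning on a few random variables makes the others nearly independent. This idea is due to Montanari [20] and to Raghavendra and Tan [23], among others. The closest antecedent is the de Finetti theorem of Brandão and Harrow [7] for adjacent pairs in graphs of high degree. Lemma 5 treats tuples in an arbitrary set system, under a condition on pairs alone. Its proof uses a planting calculation of the kind found in [21].

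## 3 Geographies and mechanisms

### 3.1 Setup and notation

Let $B$ be a finite set of blocks and $T$ a finite set of person types. A dataset is an array $a=(a_{b,t})\in\mathbb N^{B\times T}$. Neighboring datasets differ by adding or removing one person. Appendix A treats the bounded convention of [10].

**Definition 1 (Geography).** A *geography of depth $k$* is a finite family $H$ of nonempty subsets of $B$, called *units*, such that the set $H(b)$ of units containing any block $b$ has at most $k$ members. It is *layered* if it consists of $k$ partitions $H_1,\dots,H_k$ of $B$. It is *nested* if, of any two intersecting units, one contains the other.

Each unit $h$ publishes $m$ counts, specified by a nonzero table $W_h\in\{0,1\}^{m\times T}$. The true answer is $A_h(a)=W_h\sum_{b\in h}a_b$. In a layered geography, the table depends only on the layer. *Population counts* are the case $m=1$ with all entries equal to one.

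Adding a person in block $b$ changes $A=(A_h)_h$ by a $0/1$ vector supported on $H(b)$. We call this vector the person's *move*.

A *loss* is a lower semicontinuous function $L:\mathbb R^m\to[0,\infty)$. The *risk* of a mechanism $M$ at $h$ is
$$\sup_a\ \mathbb E\,L\big(M(a)_h-A_h(a)\big).$$
The risk of a layer is the maximum over its units. We say that $M$ has *mean error at most $\sigma$* if every count has expected absolute error at most $\sigma$ on every dataset.

### 3.2 Guarantees and noise architectures

A *guarantee* $\mathcal P$ is any collection of constraints $D_f(P\|Q)\le c_f$, where $D_f$ is an $f$-divergence and $c_f\ge0$. A pair of laws is *admissible* if it meets the constraints in both orders. A mechanism *satisfies* $\mathcal P$ if neighboring datasets give admissible pairs. This covers $\varepsilon$-DP, $(\varepsilon,\delta)$-DP, Rényi DP and $\rho$-zCDP.

We use three standard properties of $f$-divergences: data processing, joint convexity, and weak lower semicontinuity on Polish spaces [18]. They imply that admissible pairs are closed under post-processing, mixing and weak limits.

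A mechanism satisfies $\mathcal P$ *up to $\eta$* if, for all neighbors, its two output laws are each within total variation $\eta$ of the corresponding members of an admissible pair. For $(\varepsilon,\delta)$-DP this implies $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-DP.

**Definition 2 (Architectures).** A *$K$-local* mechanism publishes a random seed that is independent of the data. The seed specifies a partition of $H$ into clusters of at most $K$ units, and a noise law for each cluster. The mechanism adds independent draws from these laws to the true answers.

An *independent-noise* mechanism for a layered geography publishes a data-independent random tuple $(\nu_1,\dots,\nu_k)$ of laws on $\mathbb R^m$. It adds an independent draw from $\nu_\ell$ to each unit of $H_\ell$.

Let $\Lambda$ be the law of this tuple, and let $P_\Lambda$ be the joint law of the tuple and a draw from $\nu_1\otimes\dots\otimes\nu_k$. Let $w_t\in\{0,1\}^{km}$ list column $t$ of the $k$ tables. The mechanism satisfies $\mathcal P$ exactly when
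$$(P_\Lambda,\ P_\Lambda+w_t)\ \text{ is admissible for every type } t,\tag{1}$$
where the shift acts on the draw. Indeed, the noise at units not containing the person can be generated from the seed. Thus neither the privacy nor the risk of independent noise depends on the map.

### 3.3 The overlap score

**Definition 3 (Overlap).** For a probability measure $\pi$ on $B$, put
$$\operatorname{sim}(g,h)=\frac{\pi(g\cap h)}{\max(\pi(g),\pi(h))},\qquad
\theta(H,\pi)=\sum_{\{g,h\}}\pi(g\cap h)\operatorname{sim}(g,h).$$
The sum is over unordered pairs of distinct units, and $0/0=0$. Let $\theta(H)=\min_\pi\theta(H,\pi)$.

The measure $\pi$ is only a device of the analysis. It need not resemble the true population. If every similarity is at most $1/n$, then $\theta\le\binom k2/n$. This covers two different situations.

- **Separated scales.** Whenever two units meet, one has at least $n$ times the weight of the other. Their boundaries may cross arbitrarily.
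- **Crossed tables.** The "blocks" are tuples of attributes, each with at least $n$ values. The layers are any $k$ distinct marginal tables, and $\pi$ is uniform.

## 4 Methods

We first remove dependence on the data, by an averaging argument that goes back to [5].

**Lemma 4 (Additive noise).** *Let $M$ satisfy $\mathcal P$ and have finite mean error. There is a random vector $Z$ such that $(Z,Z+w)$ is admissible for every move $w$, and*
$$\mathbb E F(Z)\le\sup_a\mathbb E F(M(a)-A(a))$$
*for every lower semicontinuous $F\ge0$.*

*Proof.* Let $P_a$ be the law of $M(a)-A(a)$, and let $\bar P_n$ be its average over $a\in\{0,\dots,n\}^{B\times T}$. These averages are tight. Let $Z$ have a subsequential limit law. The claim about $F$ follows from lower semicontinuity.

Let $e$ be a person with move $w$. Each pair $(P_a,P_{a+e}+w)$ is admissible, and so is the average of these pairs. The average of $P_{a+e}$ is within total variation $1/(n+1)$ of $\bar P_n$. Passing to the limit gives the result. ∎

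Write $Z=X+U$, where $X$ and $U$ are the entrywise integer and fractional parts. If the mean error is at most $\sigma$, then each $X_h$ has entropy
$$\operatorname{Ent}(X_h)\le S:=m\big(1+\ln(2\sigma+3)\big).\tag{2}$$
To see this, apply Gibbs' inequality to each entry, with reference law proportional to $e^{-|x|/(\sigma+1)}$.

We will reveal $U$ together with the noise at a sparse set of units. A person outside those units cannot affect what is revealed. Nevertheless, revealing it removes almost all dependence among that person's own units.

We state this for any finite family $\mathcal G$ of subsets of $(B,\pi)$ of depth $k$. Let $X_g$, for $g\in\mathcal G$, be discrete variables of entropy at most $S$, and let $U$ be any random vector. For $R\subseteq\mathcal G$, put $Y_R=(U,(X_g)_{g\in R})$.

Define the *defect* $d_R(b)$ to be $1$ if $R$ contains a member of $\mathcal G(b)$. Otherwise let it be the total variation distance between $(Y_R,(X_g)_{g\in\mathcal G(b)})$ and the same tuple with the $X_g$ redrawn independently from their conditional laws given $Y_R$.

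**Lemma 5 (Pinning).** *Some $R\subseteq\mathcal G$ satisfies*
$$\mathbb E_{b\sim\pi}\,d_R(b)\le2k\big(S^2\theta(\mathcal G,\pi)\big)^{1/(k+3)}.$$

*Proof.* Write $\theta=\theta(\mathcal G,\pi)$ and $p=(S^2\theta)^{1/(k+3)}$. The cases $p=0$ and $p\ge1$ are trivial. Otherwise include each set in $R$ independently with probability $p$.

Order $\mathcal G$ by increasing weight, breaking ties arbitrarily. For $b\in h$, let $F_h(b)=\{g\in\mathcal G(b):g\prec h\}$. Put $e_h(R)=\operatorname{Ent}(X_h\mid Y_R)\in[0,S]$. By the chain rule, the relative entropy between the two tuples in the definition of the defect is
$$I_R(b)=\sum_{h\in\mathcal G(b)}\big[e_h(R)-e_h(R\cup F_h(b))\big].$$

Fix $h$ with $\pi(h)>0$, and draw $b,b'$ independently from $\pi(\cdot\mid h)$. We show that $R\cup F_h(b)$ has nearly the same law as $R$. Its density with respect to the law of $R$ is
$$\mathbb E_b\big[p^{-|F_h(b)|}\,\mathbf 1\{F_h(b)\subseteq R\}\big].$$
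The second moment of this density is $\mathbb E\,p^{-|F_h(b)\cap F_h(b')|}$. The intersection has at most $k-1$ members. A union bound on the event that it is nonempty shows that the second moment is at most $1+\chi_h$, where
$$\chi_h=p^{1-k}\sum_{g\prec h}\Big(\frac{\pi(g\cap h)}{\pi(h)}\Big)^2.$$

The two random sets are therefore within total variation $\frac12\sqrt{\chi_h}$. So the expectations of $e_h$ on them differ by at most $\frac S2\sqrt{\chi_h}$. We have $\sum_h\pi(h)\le k$ and $\sum_h\pi(h)\chi_h=p^{1-k}\theta$. Cauchy–Schwarz now gives
$$\mathbb E_{R,b}\,I_R(b)\le\frac S2\sum_h\pi(h)\sqrt{\chi_h}\le\frac S2\sqrt{kp^{1-k}\theta}=\frac{\sqrt k}{2}\,p^2.$$

By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $k^{1/4}p/2$. The probability that $R$ meets $\mathcal G(b)$ is at most $kp$. So the mean defect is at most $2kp$, and some $R$ attains this bound. ∎

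## 5 Budget allocation off the spine

### 5.1 Independent noise is optimal at low overlap

**Theorem 6 (De Finetti theorem for private tables).** *Let $H$ be layered, and let $M$ satisfy $\mathcal P$ with mean error at most $\sigma$. There is an independent-noise mechanism that satisfies $\mathcal P$ up to*
$$\eta=2k\big(S^2\theta(H)\big)^{1/(k+3)},\qquad S=m(1+\ln(2\sigma+3)),$$
*and whose risk is at most that of $M$ in every layer, for every loss simultaneously.*

*Proof.* Take $Z$ from Lemma 4, a minimizing $\pi$, and $R$ from Lemma 5. Draw $b\sim\pi$ and, independently, a sample of $Y_R$. Let $h_\ell(b)$ be the unit of $H_\ell$ containing $b$. Let $\nu_\ell$ be the conditional law of $Z_{h_\ell(b)}$ given $Y_R$. This defines a seed law $\Lambda$.

The resulting risk in layer $\ell$ is $\sum_{h\in H_\ell}\pi(h)\,\mathbb EL(Z_h)$. By Lemma 4, this is at most the risk of $M$.

For privacy, fix a type $t$ and condition on $b$. Let $w$ be the move of the person $(b,t)$, and suppose that $R$ avoids $H(b)$. Let $\Phi$ be the map that takes a noise vector, computes $Y_R$, and returns the corresponding seed together with the coordinates in $H(b)$.

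The move $w$ is integral and vanishes on $R$, so it does not change $Y_R$. Hence $\Phi(Z+w)=\Phi(Z)+w_t$. The pair $(\Phi(Z),\Phi(Z+w))$ is admissible, and it is within $d_R(b)$ of the pair in (1) conditioned on $b$.

If $R$ meets $H(b)$, use any pair of identical laws, at distance at most $1=d_R(b)$. Mixing over $b$ shows that (1) holds up to $\eta$. ∎

The bound does not depend on the number of blocks or units. In the limit, the privacy slack can be removed.

Fix $k$, the tables, a guarantee $\mathcal P$, and losses $L_1,\dots,L_k$. Assume the losses *grow at least linearly*, meaning that $L_\ell(z)\ge c\|z\|_1-C$ for some $c>0$ and $C$. Let $\mathcal I\subseteq\mathbb R^k$ be the set of vectors that bound the layer risks of some independent-noise mechanism satisfying $\mathcal P$ exactly. By (1), every vector in $\mathcal I$ is achievable on every layered geography.

**Theorem 7 (Exact limiting trade-off).** *With these choices fixed, for all $r_{\max},\gamma>0$ there is $\theta_0>0$ with the following property. If $H$ is layered with $\theta(H)\le\theta_0$, and a mechanism satisfying $\mathcal P$ has layer risks $r\in[0,r_{\max}]^k$, then $r+\gamma\mathbf 1\in\mathcal I$.*

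*Proof.* Otherwise there are counterexamples with overlap tending to zero and risks $r_n\to r$. Their mean errors are uniformly bounded. Theorem 6 gives seed laws $\Lambda_n$ with risks at most $r_n$, for which (1) holds up to $\eta_n\to0$.

Give the space of seeds the weak topology, which is Polish. Laws with first moment at most a given constant form a compact set. So the $\Lambda_n$ are tight, by Markov's inequality. Pass to a subsequence with $\Lambda_n\to\Lambda$.

The map $\nu\mapsto\delta_\nu\otimes\nu_1\otimes\dots\otimes\nu_k$ is continuous, so $P_{\Lambda_n}\to P_\Lambda$. The nearby admissible pairs have the same limits. Hence $\Lambda$ satisfies (1) exactly, and its risks are at most $r$ by lower semicontinuity. Therefore $r_n+\gamma\mathbf 1\in\mathcal I$ for large $n$, a contradiction. ∎

### 5.2 Pure differential privacy

Two-sided geometric noise of *rate* $x$ has probabilities proportional to $e^{-x|z|}$ on $\mathbb Z$. Its variance is
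$$V(x)=\frac{2e^{-x}}{(1-e^{-x})^2}=2\sum_{j\ge1}je^{-jx},$$
which is convex and decreasing. If $\sum_\ell\varepsilon_\ell\le\varepsilon$, then using rate $\varepsilon_\ell$ in layer $\ell$ is $\varepsilon$-DP. The converse holds at low overlap.

**Corollary 8 (The budget must be split).** *For all $k,\varepsilon,\gamma$ there is $\theta_0>0$ with the following property. Let $H$ be layered with $\theta(H)\le\theta_0$. If an $\varepsilon$-DP mechanism for population counts has mean squared error at most $V(\varepsilon_\ell)$ in each layer $\ell$, then*
$$\varepsilon_1+\dots+\varepsilon_k\le\varepsilon+\gamma.$$

*Proof.* We first identify $\mathcal I$. Suppose $\Lambda$ satisfies (1) with risks $r_\ell$. For almost every seed, the product law is itself $\varepsilon$-DP under the shift $(1,\dots,1)$.

Let $\alpha_\ell$ and $\beta_\ell$ be the least numbers such that $\nu_\ell(E)\le e^{\alpha_\ell}\nu_\ell(E+1)$ and $\nu_\ell(E)\le e^{\beta_\ell}\nu_\ell(E-1)$ for all Borel $E$. Testing on product sets gives $\sum\alpha_\ell\le\varepsilon$ and $\sum\beta_\ell\le\varepsilon$. By Lemma 13 in Appendix A and Jensen's inequality,
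$$r_\ell\ge\mathbb E\,\frac{V(\alpha_\ell)+V(\beta_\ell)}2\ge V\Big(\mathbb E\,\frac{\alpha_\ell+\beta_\ell}2\Big).$$
Thus $\mathcal I=\{r:\sum_\ell V^{-1}(r_\ell)\le\varepsilon\}$.

Now discard the layers with $\varepsilon_\ell\le\gamma/(2k)$, which cannot increase the overlap. The remaining risks are at most $V(\gamma/(2k))$. They are at least $V(\varepsilon)$, by Lemmas 4 and 13. Apply Theorem 7 and the uniform continuity of $V^{-1}$ on $[V(\varepsilon),\infty)$. ∎

So the allocation problem of [10] arises whatever the architecture. In the low-overlap limit, every mechanism implicitly divides its budget among the geographies, whether or not they nest.

### 5.3 The role of similar units

**Proposition 9 (Low overlap is necessary).** *Consider population counts on a layered geography, and write $\theta=\theta(H)$. Some $\rho$-zCDP mechanism has mean squared error*
$$\frac k{2\rho}\Big(1-\frac{\theta^2}{2k^4}\Big)$$
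*at every unit. Every $\rho$-zCDP independent-noise mechanism has mean squared error at least $k/(e^{2\rho}-1)$ in some layer.*

The ratio of these two quantities tends to $1-\theta^2/(2k^4)$ as $\rho\to0$.

*Proof.* Consider the compact convex set of symmetric non-negative matrices $C$, indexed by units, with zero diagonal and row sums at most one. For each $\pi$, the matrix with off-diagonal entries $\operatorname{sim}(g,h)/k$ belongs to this set. It satisfies
$$\mathbb E_{b\sim\pi}\sum_{\{g,h\}\subseteq H(b)}C_{gh}\ge\theta/k.$$
By the minimax theorem, a single $C$ has $w^\top Cw\ge2\theta/k$ for every move $w$.

Put $s=\theta/(2k^2)\le1/4$. Since $\|C\|\le1$, we have $(I+sC)^{-1}\preceq I-sC+2s^2I$. Hence
$$w^\top(I+sC)^{-1}w\le k-\frac{2s\theta}k+2s^2k=k\Big(1-\frac{\theta^2}{2k^4}\Big).$$
Gaussian noise with covariance $\Sigma$ is $\rho$-zCDP when $w^\top\Sigma^{-1}w\le2\rho$ for all moves. A multiple of $I+sC$ therefore gives the first claim.

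For independent noise, let $\chi_\ell$ be the $\chi^2$-divergence of $\nu_\ell+1$ from $\nu_\ell$. The Rényi constraint of order two gives $\mathbb E\prod_\ell(1+\chi_\ell)\le e^{2\rho}$. Cauchy–Schwarz gives $\chi_\ell\ge1/\operatorname{Var}(\nu_\ell)$. By Jensen's inequality, $\sum_\ell1/r_\ell\le e^{2\rho}-1$. ∎

## 6 Geometrically compact geographies

We now allow arbitrary overlap. In [10], compactness of a district did not by itself keep its fragmentation low. Here compactness has a different use: it limits how far useful correlation can extend.

**Definition 10 (Compactness).** A geography of depth $k$ is *$\varphi$-compact* if each unit $h$ has a bounded measurable region $\Omega_h\subset\mathbb R^2$ of positive diameter, such that:

- units sharing a block have intersecting regions;
- almost every point lies in at most $k$ regions;
- for $x\in\Omega_h$ and $0<r\le\operatorname{diam}\Omega_h$, the part of $\Omega_h$ within distance $r$ of $x$ has area at least $\varphi r^2$.

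Convex regions of bounded aspect ratio satisfy the last condition. There is no restriction on relative sizes, so one unit may meet arbitrarily many others.

**Theorem 11 (Locality).** *For all $k,m,\varphi,\sigma,\eta$ there is $K$ with the following property. Let $H$ have depth $k$ and be $\varphi$-compact or nested. If $M$ satisfies $\mathcal P$ with mean error at most $\sigma$, then some $K$-local mechanism satisfies $\mathcal P$ up to $\eta$, and has risk at most that of $M$ at every unit, for every loss.*

The proof, in Appendix B, groups similar units into bounded clusters and applies Lemma 5 to the clusters.

Under pure privacy we can remove the slack and optimize over the resulting mechanisms. Given weights $\lambda_h>0$, define
$$\operatorname{cost}(M)=\sup_a\sum_h\lambda_h\,\mathbb E\|M(a)_h-A_h(a)\|_2^2.$$
Let $\mathrm{OPT}$ be the infimum of the cost over all $\varepsilon$-DP mechanisms.

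**Theorem 12 (Approximation scheme).** *Fix $k,m,\varphi,\varepsilon$ and $\gamma>0$. There is a polynomial-time $\varepsilon$-DP mechanism with cost at most $(1+\gamma)\mathrm{OPT}$ on every $\varphi$-compact or nested geography of depth $k$, for all tables and weights.*

*The input lists the units, tables and weights and, in the compact case, the bounding boxes of the regions. Arithmetic operations and draws from a finite list of distributions are counted at unit cost. The list depends only on the fixed parameters.*

The proof is in Appendix C. It obtains the list of distributions by a compactness argument, and the cluster size it needs is enormous.

## 7 Conclusion

When each person affects a bounded number of counts, correlated noise can improve unit-level accuracy only to the extent that units resemble each other. Across dissimilar partitions, noising each unit separately is asymptotically as good as any mechanism, on the spine or off it. On compact maps, the remaining gains can be captured within bounded clusters.

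Three questions remain open. The first is to obtain constants that are useful for real maps. The second is whether Theorem 11 holds without compactness or nesting. The third is what happens when the number of geographies grows, as it must if one wants to cover every district that might later be drawn.

## References

1. J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021.
2. N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
3. S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 1991.
4. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
5. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
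6. H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
7. F. Brandão, A. Harrow. Product-state approximations to quantum ground states. *STOC*, 2013.
8. H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. *FOCS*, 2010.
9. T. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms*, 2003.
10. A. Cohen, M. Duchin, JN Matthews, B. Suwal. Census TopDown: The impacts of differential privacy on redistricting. *FORC*, 2021.
11. G. Ding, B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory*, 1995.
12. T. Erlebach, K. Jansen, E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.*, 2005.
13. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. arXiv:2212.11967.
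14. A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.
15. M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
16. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
17. *Improved consistent release of hierarchical counts.* arXiv:2612.28307.
18. F. Liese, I. Vajda. *Convex Statistical Distances.* Teubner, 1987.
19. B. Monien. How to find long paths efficiently. *Ann. Discrete Math.*, 1985.
20. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
21. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
22. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
23. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
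24. Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

## A One count, and bounded privacy

The following is an asymmetric form of the optimality of geometric noise [14].

**Lemma 13.** *Suppose a real random variable $Z$ satisfies*
$$\mathbb P(Z\in E)\le e^\alpha\,\mathbb P(Z\in E+1),\qquad\mathbb P(Z\in E)\le e^\beta\,\mathbb P(Z\in E-1)$$
*for all Borel $E$. Then $\alpha,\beta>0$ and $\mathbb EZ^2\ge(V(\alpha)+V(\beta))/2$.*

*Proof.* Positivity holds because no probability law is invariant under a unit shift. Condition on the fractional part $u$ of $Z$. For almost every $u$, the law $p$ of the integer part satisfies $p(z+1)\ge e^{-\alpha}p(z)$ and $p(z-1)\ge e^{-\beta}p(z)$.

Let $v=\sum_zp(z)(z+u)^2$, which we may assume finite. The integers with $(z+u)^2\le v$ form a nonempty interval $[i,j]$. Define
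$$p'(z)=\min\big(p(j)e^{-\alpha(z-j)},\ p(i)e^{\beta(z-i)}\big).$$
The ratio bounds give $p'\ge p$ on $[i,j]$ and $p'\le p$ elsewhere. Hence $\sum_zp'(z)((z+u)^2-v)\le0$.

For some integer $n$, the function $p'$ is proportional to $e^{\beta z}$ on $z\le n$ and to $e^{-\alpha z}$ on $z>n$. Also $p'(n+1)/p'(n)\in[e^{-\alpha},e^\beta]$. So $p'$ is a non-negative combination of the translates of $\min(e^{-\alpha z},e^{\beta z})$ by $n$ and $n+1$.

Once normalized, $\min(e^{-\alpha z},e^{\beta z})$ is the law of a difference of independent one-sided geometric variables. Its variance is $(V(\alpha)+V(\beta))/2$, so $v$ is at least this large. ∎

**Bounded privacy.** In [10], neighbors differ by relocating one person. Under that convention, Corollary 8 holds with $V(\varepsilon_\ell/2)$ in place of $V(\varepsilon_\ell)$, provided some $\pi$ makes both $\theta(H,\pi)$ and $\mu=\max_h\pi(h)$ small. For small budgets, $V(\varepsilon_\ell/2)\approx8/\varepsilon_\ell^2$, which is the noise variance in ToyDown.

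To prove this, note that Lemma 4 still holds, by comparing $a+e$ with $a+e'$. Apply Lemma 5 on $(B^2,\pi\otimes\pi)$ to the sets
$$\tilde h=\{(b,b'):b\in h\text{ or }b'\in h\}.$$
They have depth $2k$. The weight of $\tilde h$ is at least $\pi(h)$, and the weight of $\tilde g\cap\tilde h$ is at most $2\pi(g\cap h)+2\pi(g)\pi(h)$. So their overlap is at most $8\theta(H,\pi)+4k^2\mu$.

Except with probability $k\mu$, the blocks $b$ and $b'$ share no unit. Relocation then shifts $k$ counts by $+1$ and $k$ others by $-1$. Reflect the latter coordinates. The proofs of Theorems 6 and 7 now give a limiting $\varepsilon$-DP seed law for $2k$ layers, with each risk appearing twice. Therefore $2\sum_\ell V^{-1}(r_\ell)\le\varepsilon$ in the limit.

## B Building the clusters

The *intersection graph* joins units that share a block. For a nested geography, it has treewidth at most $k-1$. For a compact geography, we use the shifted grids of [9, 12].

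**Lemma 14.** *Let $H$ be $\varphi$-compact and let $0<\eta\le1$. One can randomly delete units, each with probability at most $\eta$, so that the remaining intersection graph has treewidth at most $144k/(\varphi\eta^2)$.*

*Proof.* Let $D_h$ be the longer side of the bounding box of $\Omega_h$. Let $s_h$ be the power of two in $[2D_h/\eta,4D_h/\eta)$. Shift the dyadic grids by one uniform vector in $[0,\max_hs_h)^2$. Delete $h$ if its box meets a line of the grid of side $s_h$. This has probability at most $2D_h/s_h\le\eta$.

Cells with side between $\min s_h$ and $\max s_h$ form a forest. Give a cell of side $s$ the bag of surviving units with $s_h\ge s$ whose regions meet it. Each surviving region lies in one cell of side $s_h$, so the bags containing it form a subtree. Intersecting regions share a bag at the finest scale. This is therefore a tree decomposition.

Each unit in the bag of a cell of side $s$ has $D_h>\eta s/4$. It therefore occupies area at least $\varphi\eta^2s^2/16$ in the concentric square of side $3s$. These areas sum to at most $9ks^2$, which bounds the size of the bag. ∎

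A *plan* is a triple $(J,\mathcal C,R)$. Here $J$ is a positive integer, $\mathcal C$ is a family of disjoint connected clusters of at most $J$ units, and $R\subseteq\mathcal C$. Some units may be left out of all clusters.

Given a noise vector $Z$, we define the defects of a plan as in Section 4. Each cluster stands for the union of its units and carries their joint noise.

**Lemma 15.** *Fix $k,S,\eta$, an integer $\omega\ge1$, and a function $\xi:\mathbb N\to(0,1]$. There is $K$ with the following property. Suppose $H$ has depth $k$ and treewidth at most $\omega$, and $\operatorname{Ent}(X_h)\le S$ for all $h$. Then there is a random plan with $J\le K$ that leaves out each unit with probability at most $\eta$ and satisfies*
$$\mathbb E\big[d_R(b)/\xi(J)\big]\le1\quad\text{for every block }b.$$

*Proof.* By bounded treewidth, we can order the units so that each has at most $\omega$ later neighbors. Put $N=\lceil2\omega/\eta\rceil$, and fix a measure $\pi$ for now.

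*Cutting at one threshold.* Let $G_\tau$ join units of similarity greater than $\tau$. Its degrees are at most $\Delta=k/\tau$, since $\sum_g\pi(g\cap h)\le k\pi(h)$.

We use the following theorem from [11]. The vertices of a graph of treewidth at most $\omega$ and degree at most $\Delta$ can be partitioned into bags of size $O(\omega\Delta)$, indexed by a forest, so that every edge lies within a bag or between adjacent bags.

Root this forest and cut between consecutive depths once every $N$ levels, with a uniform offset. Each edge of $G_\tau$ is cut with probability at most $1/N$. Each remaining component spans at most $N$ levels, and each bag sends edges to $O(\omega\Delta^2)$ other bags. So the components have size at most some $J(\tau)$ that is independent of $H$ and $\pi$.

*Choosing a threshold.* We use a rapidly decreasing sequence, as in the strong regularity lemma [2]. Set $\tau_0=1$ and $J_i=J(\tau_i)$. Choose $\tau_{i+1}<\tau_i$ so small that
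$$2k\big(J_i^4S^2k^2\tau_{i+1}\big)^{1/(k+3)}\le\xi(J_i).$$
Draw $i$ uniformly from $\{0,\dots,N-1\}$ and cut $G_{\tau_i}$ into components as above. Put $J=J_i$ and $K=\max_{i<N}J_i$.

Call a pair of units *broken* if they lie in different components and have similarity above $\tau_{i+1}$. A fixed similarity lies in $(\tau_{i+1},\tau_i]$ for at most one $i$. So each pair is broken with probability at most $2/N$. Leave out the earlier unit of every broken pair. Each unit is then left out with probability at most $2\omega/N\le\eta$.

Let the clusters be the connected pieces, in the intersection graph, of what remains of each component. Units in different clusters have similarity at most $\tau_{i+1}$. Hence two clusters have similarity at most $J^2\tau_{i+1}$, and $\theta(\mathcal C,\pi)\le k^2J^2\tau_{i+1}$. Each cluster has entropy at most $JS$. Lemma 5 gives $R$ with $\mathbb E_{b\sim\pi}d_R(b)\le\xi(J)$.

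*Removing $\pi$.* There are finitely many plans with $J\le K$. The distributions on them that leave out each unit with probability at most $\eta$ form a compact convex set. For every $\pi$, we have found one with $\mathbb E_{b\sim\pi}\mathbb E[d_R(b)/\xi(J)]\le1$. The minimax theorem gives one that works for every block. ∎

*Proof of Theorem 11.* Assume $\eta\le1$, and take $Z$ from Lemma 4. In the compact case, apply Lemma 14 with parameter $\eta/(3k)$. Apply Lemma 15 to the remaining units, with parameter $\eta/(3k)$ and $\xi\equiv\eta/3$. Make every deleted or left-out unit a singleton cluster.

The seed consists of these random choices and a sample of $Y_R$. Draw the noise of each cluster independently from its conditional law given $Y_R$. The error at each unit $h$ then has exactly the law of $Z_h$, which proves the claim about risks.

Fix a person in block $b$ with move $w$, and condition on the deletions and the plan. Suppose all units of $H(b)$ lie in clusters of the plan outside $R$. Let $\Phi$ compute $Y_R$, keep the noise on those clusters, and redraw all other clusters from their conditional laws. Then $\Phi(Z+w)$ has the law of $\Phi(Z)+w$. This gives an admissible pair within $d_R(b)$ of the mechanism's pair.

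In all other cases, use the trivial distance bound $1$. After mixing, the distance is at most $2k\cdot\eta/(3k)+\eta/3=\eta$. ∎

## C Proof of the approximation scheme

Normalize $\sum_h\lambda_h=1$. Every table has a count that some person changes by one. So Lemmas 4 and 13 give $\mathrm{OPT}\ge V(\varepsilon)$. It therefore suffices to achieve cost $\mathrm{OPT}+7\gamma$ and then rescale $\gamma$.

### C.1 Reserving some budget

By Lemma 4, some $\varepsilon$-DP additive noise has cost at most $\mathrm{OPT}+\gamma$. Select each unit independently with probability $s$. Add independent geometric noise of rate $\varepsilon/(2km)$ to every count of the selected units. Choose $s\in(0,1)$ with $smV(\varepsilon/(2km))\le\gamma$, so that the cost rises by at most $\gamma$.

Fix a move $w$ at a block $b$. Let $P$ be the new noise law, and let $P_F$ be its law given that the selected part of $H(b)$ is $F$. Write $P_*=P_{H(b)}$. Under the shifts $\pm w$, every $P_F$ is $\varepsilon$-DP, and $P_*$ is $\varepsilon/2$-DP.

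Let $g_0$ be the probability that one added geometric variable is zero. Then $P_*\ge g_0^{km}P_F$ for every $F$, so $P_*\ge g_0^{km}P$. Therefore
$$P(E\pm w)\ge\Big(e^{-\varepsilon}+s^kg_0^{km}\big(e^{-\varepsilon/2}-e^{-\varepsilon}\big)\Big)P(E).$$

We have obtained a noise vector $Z$ that is $(\varepsilon-3\zeta)$-DP and has cost at most $\mathrm{OPT}+2\gamma$. Here $\zeta>0$ depends only on the fixed parameters.

We reserve budget $\zeta$ for *backup noise*, meaning independent geometric noise of rate $\zeta/(km)$. Its mean squared error is $v_0=mV(\zeta/(km))$ per unit. Put $\eta=\min(1,\gamma/v_0)$.

In the compact case, apply Lemma 14 with this $\eta$ and give the deleted units backup noise. In either case we are left with a geography $H'$ of bounded treewidth $\omega$. For the analysis, also give backup noise to the units with $\mathbb E\|Z_h\|^2>v_0$, which only lowers their error. The units still in play satisfy (2) with $\sigma=\sqrt{v_0}$.

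### C.2 A finite menu of noise laws

For a law $q$ on $\mathbb R^n$ and a vector $u$, define the *privacy cost* $c(q,u)\in[0,\infty]$ as the least $c$ such that $q(E)\le e^cq(E+u)$ for all Borel $E$. Privacy costs add over independent clusters and cannot increase under marginalization. Write $\bar c=\min(c,\varepsilon)$.

**Claim.** *For each $J$ there are a finite menu of laws and a number $\kappa_J\in(0,1]$ with the following property. Every law $p$ on $\mathbb R^n$, with $n\le Jm$ and second moment at most $Jv_0/\eta$, has a representative $q$ in the menu such that:*

1. *each coordinate's second moment under $q$ exceeds that under $p$ by at most $\gamma/m$;*
2. *for each $u\in\{0,\pm1\}^n$, some continuous $\psi:\mathbb R^n\to[0,1]$, depending only on $q$ and $u$, satisfies*
$$\int\psi\,dp\ge\kappa_J,\qquad\int\psi\,dp\ge e^{\bar c(q,u)-\zeta/k}\int\psi(z-u)\,dp(z).$$

*Proof.* For each $n$, these laws form a weakly compact set. Fix $q$ in it. By the definition of $c$, for each $u$ some indicator function satisfies the last inequality strictly when $p=q$. Approximating in $L^1$ of $q$ and its translate, we get a continuous $\psi$ that does too.

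These strict inequalities persist for $p$ in a weak neighborhood of $q$. So do the inequalities $\int\psi\,dp>\frac12\int\psi\,dq>0$. Property 1 also holds in a neighborhood, by lower semicontinuity. A finite subcover gives the menu and $\kappa_J$. ∎

Draw a plan from Lemma 15, with $\xi$ to be chosen in C.3, and sample $Y_R$. Let $p_C$ be the conditional noise law of cluster $C$. Discard $C$ if the second moment of $p_C$ exceeds $Jv_0/\eta$. By Markov's inequality, this has probability at most $\eta$. Otherwise replace $p_C$ by its first representative $q_C$.

Call a person with move $w$ *verified* if, for both $u=w$ and $u=-w$,
$$\sum_{C\text{ retained}}c(q_C,u|_C)\le\varepsilon-\zeta.$$
We claim that, for a person in block $b$,
$$\mathbb P(\text{not verified}\mid\text{plan})\le A_J\,d_R(b),\qquad A_J=\frac{2(1+e^\varepsilon)}{\kappa_J^k(1-e^{-\zeta})}.\tag{3}$$

This is trivial if $d_R(b)=1$. Otherwise $w$ does not change $Y_R$. Fix a sign, and let $\mathcal E$ be the event that the sum exceeds $\varepsilon-\zeta$. On $\mathcal E$, the sum of the truncated costs $\bar c$ also exceeds $\varepsilon-\zeta$.

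Let $\Psi(Y_R,z)$ be $\mathbf 1_{\mathcal E}$ times the product of the tests $\psi(z|_C)$, over the at most $k$ retained clusters containing $b$. Let $Z'$ have conditionally independent clusters with laws $p_C$. Property 2 gives
$$\mathbb E\Psi(Y_R,Z')\ge\kappa_J^k\,\mathbb P(\mathcal E),\qquad
\mathbb E\Psi(Y_R,Z')\ge e^{\varepsilon-2\zeta}\,\mathbb E\Psi(Y_R,Z'-u).$$
The privacy of $Z$ and the definition of the defect give
$$\mathbb E\Psi(Y_R,Z')\le e^{\varepsilon-3\zeta}\,\mathbb E\Psi(Y_R,Z'-u)+(1+e^\varepsilon)d_R(b).$$
Combining these yields $(1-e^{-\zeta})\kappa_J^k\,\mathbb P(\mathcal E)\le(1+e^\varepsilon)d_R(b)$. Summing over the two signs proves (3).

### C.3 Protecting every person

Pure privacy allows no unverified exceptions. We cannot give backup noise to every unit containing an unverified person, because a large unit may nearly always contain one. Instead, each unit checks a bounded number of people.

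We use representative families [19]. Any family of sets of size at most $k$ has a subfamily of at most $(k+1)^n$ sets with this property: if a set of at most $n$ elements is disjoint from some member of the family, then it is disjoint from some member of the subfamily. To construct it, keep one member. Then, for each element of that member, recurse with $n-1$ on the members that avoid the element.

From now until C.4, $H(b)$ refers to the units still in play. Order these units so that each has at most $\omega$ later neighbors.

A *pattern* is a pair $(F,w|_F)$, where $w$ is the move of a person in some block $b$ and $\varnothing\ne F\subseteq H(b)$. Its *owner* is the earliest unit of $F$. Each unit owns at most $2^{\omega+km}$ patterns.

For each pattern, consider the sets $H(b)\setminus F$ of the people who realize it. Choose representatives with $n=kJ$, and call the corresponding people *witnesses* of the owner. A unit has at most $N_J=2^{\omega+km}(k+1)^{kJ}$ witnesses. They depend on $J$ but not on the rest of the plan.

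*Mask* a unit if any of its witnesses is not verified. Choose
$$\xi(J)=\frac{\eta\,2^{-J}}{A_JN_J}.$$
Lemma 15 gives $\mathbb E[d_R(b)\mathbf 1\{J=j\}]\le\xi(j)$ for all $b$ and $j$. So by (3), each unit is masked with probability at most $\sum_jN_jA_j\xi(j)\le\eta$.

Call a unit *active* if it is unmasked and lies in a retained cluster. Active units use their coordinates of a draw from $q_C$. All other units use backup noise.

We check privacy for an arbitrary person, with block $b$ and move $w$. Let $F$ be the set of active units in $H(b)$. If $F$ is empty, the active units contribute no privacy cost.

Otherwise, let $F'$ be the set of other active units in the clusters that meet $F$. Then $|F'|\le kJ$, and $H(b)\setminus F$ is disjoint from $F'$. So some witness for the pattern $(F,w|_F)$ also avoids $F'$. That witness's move agrees with $w$ on $F\cup F'$.

The owner of the pattern is active, so this witness is verified. Since marginalization cannot increase privacy costs, the active units cost at most $\varepsilon-\zeta$ under each of $\pm w$. Backup noise costs at most $\zeta$. Thus every outcome of the construction is exactly $\varepsilon$-DP.

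A unit with $\mathbb E\|Z_h\|^2\le v_0$ receives backup noise only if it is deleted, left out, discarded or masked. Each has probability at most $\eta$. By Property 1, its expected squared error is at most
$$\mathbb E\|Z_h\|^2+\gamma+4\eta v_0\le\mathbb E\|Z_h\|^2+5\gamma.$$
The expected total cost is therefore at most $\mathrm{OPT}+7\gamma$.

### C.4 Finding the mechanism

A *configuration* on $H'$ consists of disjoint connected clusters of at most $K$ units, a law for each from the menus with $J\le K$, and a set of masked units. It is *feasible* if, for every move and both signs, the privacy costs of the active marginals sum to at most $\varepsilon-\zeta$. We have shown that the cheapest feasible configuration, completed with backup noise, has expected cost at most $\mathrm{OPT}+7\gamma$ over the random grid.

To find it, add to the intersection graph of $H'$ one vertex for each distinct move. Join that vertex to the units the move changes, and label these edges with the changes. Each new vertex is attached to a clique, so the treewidth is at most $\omega+1$.

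A configuration is described by a set of cluster edges and one of finitely many labels per unit. The label records the menu law, the unit's position in it, and whether the unit is masked. The cost is a weighted sum over labels. Each feasibility constraint involves at most $kK$ units, so feasibility is expressed by a fixed monadic second-order formula.

On graphs of bounded treewidth, a linear objective can be minimized over the vertex and edge sets satisfying such a formula in polynomial time [3, 6].

The mechanism draws the grid, finds the cheapest feasible configuration without looking at the data, and adds the corresponding noise. It is $\varepsilon$-DP and has cost at most $\mathrm{OPT}+7\gamma$. This proves Theorem 12. ∎
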